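# A short proof of the local search bound for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angel and Zissimopoulos bounded the cost of a 2-exchange local minimum of the Quadratic Assignment Problem, for symmetric matrices with zero diagonal, in terms of the row sums of the two matrices. We prove their theorem by a single count, with no lemma and no formula for the cost of an individual swap. When the matrices are also nonnegative, the same count shows that a local minimum of an instance of size $n$ costs at most $n(n-1)/(4n-6)$ times the average. This factor is best possible, and is asymptotically half of their factor $n/2$.

*Keywords:* Local search; Quadratic assignment problem; Double counting

## 1. Introduction

A local search moves from a solution to a cheaper neighbor for as long as there is one, and a deepest descent always chooses a cheapest neighbor. Either method ends in a local minimum. One would like to compare its cost with the average cost $C_{\mathrm{AV}}$ of all solutions.

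Grover [5] made this comparison by averaging the change of cost over a neighborhood. He showed that local minima cost at most $C_{\mathrm{AV}}$ for several problems, including the symmetric traveling salesman problem with the 2-exchange neighborhood. Angel and Zissimopoulos [1] extended the method to the symmetric Quadratic Assignment Problem (QAP). They compute the effect of one swap, sum the resulting formula over all swaps, and find the limit of a recurrence for the cost during a deepest descent. Sokol et al. [6] follow the same swap-by-swap computation for the bilinear assignment problem. Neighborhood averages for the QAP, including the asymmetric case, have also been obtained by Barvinok and Stephen [2] from representation theory, and by Chicano, Luque and Alba [3] from a five-case count that splits the cost into three eigenfunctions.

We keep Grover's averaging principle, but follow one pair of facilities through all the swaps. The main theorem of [1] then takes one paragraph. The idea of following single terms of the cost comes from the component model of Whitley et al. [7, 8], and is also used in [3]. The way swaps move an unordered pair is familiar from the exclusion process on the complete graph (see, e.g., [4]). The identity we reach is equivalent to Lemma 1 of [1]. Our contribution is its short derivation, together with a sharp constant that, to our knowledge, has not been noticed.

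Section 2 contains the statements and proofs, and Section 3 recovers some special cases.

## 2. The Quadratic Assignment Problem

Throughout, $n\geqslant2$, and $F=(f_{ij})$ and $D=(d_{ij})$ are real symmetric $n\times n$ matrices with zero diagonal. Their entries are called flows and distances. A permutation $\pi$ puts facility $i$ at location $\pi(i)$ and has cost

$$C(\pi)=\sum_{i<j}f_{ij}\,d_{\pi(i)\pi(j)}.$$

The 2-exchange neighbors of $\pi$ are the permutations $\pi\tau$, where $\tau$ ranges over the $\binom n2$ transpositions, or *swaps*. We call $\pi$ a *local minimum* if no neighbor is cheaper.

Write $F_i$, $D_i$ for the row sums and $s(F)$, $s(D)$ for the sums of all entries, and put

$$\langle F,D\rangle_+=\max_\sigma\sum_iF_iD_{\sigma(i)},$$

where $\sigma$ ranges over all permutations. A uniformly random permutation sends two given facilities to a uniformly random pair of distinct locations, so

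$$C_{\mathrm{AV}}=\frac{s(F)}2\cdot\frac{s(D)}{n(n-1)}.\tag{1}$$

The first statement below is the main theorem of [1]. It needs no assumption on signs, and it covers every local minimum, in particular any solution returned by a deepest descent.

**Theorem 1** (Angel and Zissimopoulos). *Every local minimum $\pi$ satisfies*

$$C(\pi)\leqslant\frac{\langle F,D\rangle_+}{2(n-1)}.$$

*By (1), when $s(F)s(D)\neq0$ this reads*

$$C(\pi)\leqslant\frac{\langle F,D\rangle_+}{s(F)s(D)}\,nC_{\mathrm{AV}}.$$

The next two bounds appear in [1] with the factor $n/2$. We obtain them with

$$\rho_n=\frac{n(n-1)}{4n-6},$$

which is less than $n/2$ for $n\geqslant3$ and is asymptotic to $n/4$.

**Corollary 1.** *If $F$ and $D$ are nonnegative, every local minimum costs at most $\rho_nC_{\mathrm{AV}}$. For each $n\geqslant 2$, some instance with entries in $\{0,1\}$ has a local minimum of cost $1$ that attains both this bound and that of Theorem 1.*

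**Theorem 2.** *If $F$ and $D$ are nonzero matrices of nonnegative integers, a deepest descent from any start reaches a cost of at most $\rho_nC_{\mathrm{AV}}$ within $\lceil\rho_n\ln(s(F)s(D)/4)\rceil+1$ steps.*

**Proof of Theorem 1.** Renumber the locations so that $\pi$ is the identity; this does not affect $\langle F,D\rangle_+$. A swap can alter the distance between two facilities only by moving exactly one of them. Call the one that stays $i$ and the one that moves $j$. For each $k\neq i,j$, exactly one swap takes $j$ to location $k$, and it replaces $d_{ij}$ by $d_{ik}$. Summing over ordered pairs $(i,j)$, and allowing $k=j$, which contributes zero, gives

$$\sum_\tau\bigl(C(\pi\tau)-C(\pi)\bigr)=\sum_{i\neq j}f_{ij}\underbrace{\sum_{k\neq i}(d_{ik}-d_{ij})}_{D_i-(n-1)d_{ij}}=\sum_iF_iD_i-2(n-1)C(\pi).\tag{2}$$

At a local minimum the left side is nonnegative, so $2(n-1)C(\pi)\leqslant\sum_iF_iD_i\leqslant\langle F,D\rangle_+$. □

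**Remark 1.** The recurrence in [1] can be avoided by arguing directly at a local minimum, as is done in [6]. Even after that shortcut, the earlier proof has four steps:

1. Write the effect of one swap as a sum of four kinds of products, with two indices excluded.
2. Restore those indices by means of a correction term.
3. Evaluate the four resulting triple sums.
4. Convert the sum of the entries of a matrix product into row sums.

The count in (2) replaces all four. No correction arises, because a pair exchanged by the swap keeps its distance and is never counted. The row sum $D_i$ appears at once, because $j$ visits every location other than $i$.

**Remark 2.** The proof also gives the case of equality. A local minimum $\pi$ attains the bound of Theorem 1 exactly when all its neighbors have cost $C(\pi)$ and $\sum_iF_iD_{\pi(i)}=\langle F,D\rangle_+$.

**Proof of Corollary 1.** Let $\pi$ be any permutation, renumbered to be the identity. Identity (2) still holds, since its derivation did not use local minimality. With $e$ and $e'$ ranging over the two-element subsets of $\{1,\ldots,n\}$, put

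$$W=\sum_{e,e'}f_ed_{e'}=\frac{s(F)s(D)}4=(2n-3)\rho_nC_{\mathrm{AV}},$$

where the last equality is (1). In the expansion of $\sum_iF_iD_i$, the product $f_ed_{e'}$ occurs $|e\cap e'|$ times: twice if $e=e'$, and at most once otherwise. All the products are nonnegative, so $\sum_iF_iD_i\leqslant W+C(\pi)$. Now (2) yields

$$\sum_\tau\bigl(C(\pi\tau)-C(\pi)\bigr)\leqslant(2n-3)\bigl(\rho_nC_{\mathrm{AV}}-C(\pi)\bigr).\tag{3}$$

At a local minimum the left side is nonnegative, which proves the bound.

For equality we use matrices with the block pattern of the "spike" example in [2]. Let $f_{12}=f_{21}=1$, and let all other flows be zero. For $i\neq j$, let $d_{ij}=1$ if $\{i,j\}$ meets $\{1,2\}$, and $d_{ij}=0$ otherwise. The identity costs $1$. So does each of its neighbors, because a swap leaves at least one of the facilities $1,2$ at a location in $\{1,2\}$. Hence the identity is a local minimum. Here $\langle F,D\rangle_+=2(n-1)$ and $W=2n-3$, so both bounds equal $1$. □

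For $n\geqslant4$ this local minimum is not a global one, since putting facilities $1,2$ at locations $3,4$ costs $0$.

**Proof of Theorem 2.** We apply the contraction argument of [1, 5] to (3). Let $g=C(\pi)-\rho_nC_{\mathrm{AV}}$, where $\pi$ is the current solution. Dividing (3) by $\binom n2=(2n-3)\rho_n$ shows that the best swap changes the cost by at most $-g/\rho_n$. So while $g>0$ the descent continues, and each step replaces $g$ by at most $(1-1/\rho_n)g\leqslant g\exp(-1/\rho_n)$.

At the start $g\leqslant C(\pi)\leqslant W$, and $W\geqslant1$. Thus $g\leqslant1$ within $\lceil\rho_n\ln W\rceil$ steps. If $g$ is then still positive, the next step lowers the cost by at least $1$, since costs are integers, and gives $g\leqslant0$. □

## 3. Applications

The following consequences are known from [1, 5]. We indicate how to read them from the present form of Theorem 1.

### 3.1. The Symmetric Traveling Salesman and Graph Bipartitioning Problems

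If all rows of $F$ have the same sum, then $\langle F,D\rangle_+=s(F)s(D)/n$, and by (1) the bound of Theorem 1 equals $C_{\mathrm{AV}}$. When $F$ is the adjacency matrix of an $n$-cycle ($n\geqslant 3$), $C(\pi)$ is the length of a tour. When $F$ is the adjacency matrix of $K_{n/2,n/2}$ ($n$ even), $C(\pi)$ is the weight of a balanced cut. Both graphs are regular, so in both problems a local minimum for swaps costs at most the average.

### 3.2. Generalized maximum independent set and maximum clique problems

Let $D$ be the adjacency matrix of a graph with degrees $D_1\geqslant\cdots\geqslant D_n$. Let $F$ be the adjacency matrix of a clique on $m$ vertices together with $n-m$ isolated vertices. Then $C(\pi)$ counts the edges induced by $m$ chosen vertices. If no exchange of a chosen vertex with an unchosen one lowers this number, Theorem 1 bounds it by

$$\frac{m-1}{2(n-1)}\,(D_1+\cdots+D_m).$$

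If instead no exchange raises the number, Theorem 1 applied to $F$ and $-D$ shows that it is at least

$$\frac{m-1}{2(n-1)}\,(D_{n-m+1}+\cdots+D_n).$$

## 4. Conclusions

For symmetric matrices with zero diagonal, the bound of Angel and Zissimopoulos follows from one observation: when one facility of a pair stays put, the swaps carry the other once to each remaining location.

Those authors asked whether their bound is attained, and whether its dependence on $n$ can be removed. The example above attains Theorem 1 at a local minimum that is not global, for every $n\geqslant4$. For nonnegative matrices, the best factor relative to $C_{\mathrm{AV}}$ is exactly $n(n-1)/(4n-6)$. For such matrices, therefore, the bound $(n/2)C_{\mathrm{AV}}$ is never attained when $n\geqslant3$ and $C_{\mathrm{AV}}>0$, and no fixed multiple of $C_{\mathrm{AV}}$ bounds the local minima for all $n$.
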